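\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{Integral-turnpike without measure-turnpike for the adjoint state of a state-constrained heat equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tr\'elat and Zhang asked whether the measure-turnpike property, which strict dissipativity yields for the state and the control of a constrained problem, extends to the adjoint state. We answer in the negative. We consider quadratic tracking for the three-dimensional heat equation, with a scalar control acting through a smooth nonnegative profile, and with an obstacle that the static optimum touches, with a positive multiplier, at one point away from the actuator.
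We first prove that the adjoint state has the integral-turnpike property if a transfer function has no imaginary zero, and that this condition cannot be dropped.
Then we show that a Baire-generic profile satisfies the condition, and yet admits a target for which, from every strictly admissible initial state, the time spent by the adjoint state outside any ball of $L^2$ tends to infinity with the horizon $T$. This time is $o(T)$, and examples starting at the static optimum show that no better bound holds.
Finally, for the state and the control, we improve the measure-turnpike bound from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$. This order is optimal for a dense set of profiles and suitable targets, so that the exponential turnpike property can fail as well.
\end{abstract}

\section{Introduction}

Let us first explain informally why an active state constraint may separate the behavior of the adjoint state from that of the optimal pair. Take the problem
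\[
\boxed{\begin{aligned}
&\inf\ \frac12\int_0^T\big(\|y-y_d\|^2+|u-u_d|^2\big)\,dt,\\
&\text{subject to}\quad \dot y=Ay+Bu,\quad y(0)=y_0,\quad Cy(t)\le 0,
\end{aligned}}
\]
with $u$ and $Cy$ scalar. Suppose that $(y,u)$ has settled at the static optimum, and that the constraint is active there. The deviations $q$ and $\nu$ of the adjoint state and of the multiplier from their static values are then only required to satisfy
\[
\boxed{-\dot q=A^*q+C^*\nu,\qquad B^*q=0.}
\]
These are the zero dynamics of the adjoint system (see, e.g., \cite{MR,RS}). Their modes are $e^{s(T-t)}$, where $s$ is a zero of $G(s)=C(s-A)^{-1}B$. The relaxation of the adjoint state is thus governed by the zeros of $G$, however stable $A$ may be. In infinite dimension, these zeros can approach the imaginary axis without meeting it.

In the absence of constraints, the state, the control and the adjoint state obey the same exponential turnpike estimate, under stabilizability and detectability assumptions \cite{PZ,TZ,TZZ}. To allow for constraints, Tr\'elat and Zhang \cite{TZh} work with two weaker notions. The \emph{integral-turnpike property} says that the distance to the turnpike tends to zero in time average. The \emph{measure-turnpike property} says that this distance exceeds $\varepsilon$ during a time bounded independently of $T$. They derive the latter from strict dissipativity, for the state and the control, with the bound $O(\varepsilon^{-2})$ when the dissipation rate is quadratic. In \cite[Section 5]{TZh}, motivated by shooting methods, they ask whether it also holds for the adjoint state when the initial state is fixed.

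The closest result that we know of is due to Faulwasser, Gr\"une, Humaloja and Schaller \cite{FGHS}. They transfer an interval turnpike property from the optimal pair to the adjoint state, assuming that the adjoint states are bounded, that there is no state constraint, and that control constraints are inactive at the turnpike (see also \cite{FMPSW}). For constraints that are active at the turnpike, the finite-dimensional results of \cite{EKPZ,LG} concern the state and the control. Polynomial rates, and the failure of a uniform exponential estimate, are obtained in \cite{ZT} for unconstrained oscillating systems that are not exponentially stabilizable. We refer to \cite{survey} for a survey.

\medskip

In this paper we answer the question for a three-dimensional heat equation with a scalar control and a pointwise state constraint, which is active at one point at the static optimum. The dynamics are linear and exponentially stable, the cost is strongly convex, Slater's condition holds, and the static multiplier is unique and positive. We prove the following.
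\begin{itemize}
\item If $G$ has no imaginary zero, then the adjoint state has the integral-turnpike property in $L^2$ and the measure-turnpike property in $L^1$. Otherwise both fail for some data (Theorem~\ref{thm1}).
\item For a generic actuator, $G$ has no imaginary zero, but there is a target for which the adjoint state fails the measure-turnpike property in the state space $L^2$, from every strictly admissible initial state. The bound $o(T)$ on the exceptional time, given by Theorem~\ref{thm1}, is optimal (Theorem~\ref{thm2}).
\item For the state and the control, the optimal order of the measure-turnpike bound in this class of problems is $\varepsilon^{-1}$ (Theorem~\ref{thm3}).
\end{itemize}

Section~\ref{sec2} contains the setting and the basic estimates. The three theorems are proved in Sections~\ref{sec3}, \ref{sec4} and~\ref{sec5}. Section~\ref{sec6} lists some questions that remain open.

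\section{The setting}\label{sec2}

Let $\Omega\subset\mathbb R^3$ be a bounded connected open set with smooth boundary, let $x_0\in\Omega$, and let $D$ be an open ball with $\overline D\subset\Omega\setminus\{x_0\}$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\|\cdot\|=\|\cdot\|_2$, and $|Q|$ for the Lebesgue measure of $Q\subset\mathbb R$. The bracket $\langle f,g\rangle=\int_\Omega fg$ is bilinear, also for complex functions. The positive constants $c,C$ may change from line to line and never depend on $T$.

Let $(\lambda_k,e_k)$ be the Dirichlet eigenpairs of $-\Delta$, with $e_1>0$, and let $K_t(x,x')>0$ be the kernel of $e^{t\Delta}$. We use the following classical estimates (see \cite{Da}):
\begin{gather}
c\,e_1(x)e_1(x')\le K_t(x,x')\le C\,e_1(x)e_1(x')\quad\text{for $t$ in a compact subset of $(0,\infty)$},\label{K1}\\
\|K_t(\cdot,x)\|_1\le Ce^{-\lambda_1t},\qquad \|K_t(\cdot,x)\|\le Ct^{-3/4}e^{-\lambda_1t/2}\quad\text{for }t>0,\label{K2}\\
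K_t(x_0,x_0)\ge c\,t^{-3/2}\quad\text{for }0<t\le2.\label{K3}
\end{gather}

The set of actuators is
\[
\mathcal B=\Big\{b\in C^\infty(\mathbb R^3)\ \Big|\ b\ge0,\ \operatorname{supp}b\subset\overline D,\ \int b=1\Big\}.
\]
With the $C^\infty$ topology it is a complete metric space. A subset is \emph{residual} if it contains a countable intersection of dense open sets. The obstacle is any function $\psi\in C(\overline\Omega)$ with $\psi(x_0)=0$ and $\psi>0$ on $\overline\Omega\setminus\{x_0\}$, for instance $|x-x_0|^2$.

Given $b\in\mathcal B$, $y_d\in L^2(\Omega)$ and $u_d\in\mathbb R$, we consider
\[
\boxed{(P_T)\quad\left\{\begin{aligned}
&\inf\int_0^Tf^0(y(t),u(t))\,dt,\qquad f^0(y,u)=\tfrac12\|y-y_d\|^2+\tfrac12|u-u_d|^2,\\
&y_t-\Delta y=b(x)u(t)\ \text{ in }\Omega\times(0,T),\quad y|_{\partial\Omega}=0,\quad y(0)=y_0,\\
&y(x,t)\le\psi(x)\ \text{ on }\overline\Omega\times[0,T].
\end{aligned}\right.}
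\]
A \emph{trajectory} is a mild solution $(y,u)$ of the state equation with $u\in L^2(0,T)$ and $y(0)\in C_0(\Omega)$. Its state is continuous on $\overline\Omega\times[0,T]$. It is \emph{admissible} if $y\le\psi$. An initial state $y_0\in C_0(\Omega)$ is \emph{strictly admissible} if $y_0<\psi$ on $\overline\Omega$. Throughout, $y_0$ is either strictly admissible or equal to $0$.

\subsection{The static problem and the adjoint state}

Set $w=(-\Delta)^{-1}b$, which is positive in $\Omega$. The admissible steady states are the pairs $(uw,u)$ with $u\le0$. We always assume that
\begin{equation}\label{m}
m:=\frac{\langle w,y_d\rangle+u_d}{w(x_0)}>0 .
\end{equation}
The static optimum is then $(y_s,u_s)=(0,0)$. Its unique multiplier is $m\delta_{x_0}$, and the static adjoint state is
\[
p_s=(-\Delta)^{-1}(m\delta_{x_0}-y_d)\in L^2(\Omega),\qquad \langle b,p_s\rangle=u_d .
\]
Having $(y_s,u_s)=(0,0)$ is only a normalization. If a continuous obstacle is positive on $\partial\Omega$ and the static optimum touches it only at $x_0$, with a positive multiplier, then subtracting this optimum leads to the present setting.

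\begin{definition}
An \emph{adjoint state} of an admissible trajectory $(y,u)$ is a function
\begin{equation}\label{adj}
p(t)=\int_t^Te^{(r-t)\Delta}(y(r)-y_d)\,dr+\mathcal P\mu(t),\qquad
\mathcal P\mu(t)=\int_{\{r>t\}}K_{r-t}(\cdot,x)\,d\mu(x,r),
\end{equation}
where the \emph{multiplier} $\mu$ is a finite nonnegative measure on $\Omega\times(0,T]$ carried by $\{y=\psi\}$, such that
\begin{equation}\label{ctl}
u(t)=u_d-\langle b,p(t)\rangle\quad\text{for a.e. }t\in(0,T).
\end{equation}
\end{definition}

Formula \eqref{adj} is the mild form of $-p_t-\Delta p=y-y_d+\mu$, $p(T)=0$. By \eqref{K2}, $p(t)\in L^1(\Omega)$ for every $t$, and $p\in L^1(0,T;L^2(\Omega))$. For any trajectory $(z,v)$ and any $t<t'$, Fubini's theorem gives
\begin{equation}\label{dual}
\langle p(t),z(t)\rangle-\langle p(t'),z(t')\rangle=\int_t^{t'}\big(\langle y-y_d,z\rangle+(u-u_d)v\big)\,dr+\int_{\Omega\times(t,t']}z\,d\mu .
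\end{equation}
By \eqref{dual} and convexity, an admissible trajectory that has an adjoint state is optimal for its own initial state.

Conversely, let $y_0$ be strictly admissible. Choose $t_0>0$ such that $e^{t\Delta}y_0<\psi$ for $t\le t_0$. By \eqref{K1}, if $M$ is large, the control
\begin{equation}\label{slater}
u=-M\mathbf 1_{[0,t_0]}
\end{equation}
gives $y(t_0)\le-e_1$, and hence $y<\psi$ at all times. This is Slater's condition in $C(\overline\Omega\times[0,T])$. By the multiplier rule for convex problems \cite[Section 8.3]{Lu} (see also \cite{Ca}), the unique optimal solution $(y^T,u^T)$ of $(P_T)$ has an adjoint state. We denote by $p^T$ any one of them, and by $\mu^T$ its multiplier. When $y_0=0$, our general statements assume that adjoint states exist. In our examples they exist and are unique.

The identity \eqref{dual} also holds for the static solution $(0,0,p_s,m\delta_{x_0}\otimes dr)$. Set $\mathcal E(t,t')=\int_t^{t'}(\|y\|^2+u^2)\,dr$. Since $y(x_0,\cdot)\le0$, every admissible trajectory satisfies
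\begin{equation}\label{diss}
\int_t^{t'}\big(f^0(y,u)-f^0(0,0)\big)\,dr\ge\frac12\mathcal E(t,t')+\langle p_s,y(t)\rangle-\langle p_s,y(t')\rangle .
\end{equation}
This is the strict dissipation inequality of \cite{TZh}, with the storage function $-\langle p_s,\cdot\rangle$ and a quadratic rate.

Next, let $(y_i,u_i,p_i,\mu_i)$, $i=1,2$, be two solutions of the optimality system, one of which may be the static one. Then $\int(y_1-y_2)\,d(\mu_1-\mu_2)\ge0$ over any time interval. Subtracting the two identities \eqref{dual}, we obtain the classical monotonicity inequality (cf. \cite{Ro})
\begin{equation}\label{mono}
\int_t^{t'}\big(\|y_1-y_2\|^2+|u_1-u_2|^2\big)\,dr\le\langle p_1-p_2,y_1-y_2\rangle(t)-\langle p_1-p_2,y_1-y_2\rangle(t').
\end{equation}

\subsection{Estimates that are uniform in the horizon}

Every trajectory satisfies
\begin{equation}\label{smooth}
|y(x,t)|\le C\,\mathcal E(t-1,t)^{1/2}e_1(x),\qquad t\ge1 .
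\end{equation}
To see this, start Duhamel's formula at a time $t'\in[t-1,t-\frac12]$ such that $\|y(t')\|^2\le2\mathcal E(t-1,t)$, and use \eqref{K1} and $0\le e^{r\Delta}b\le Ce_1$.

\begin{proposition}\label{prop1}
Let $\mathcal E$ refer to $(y^T,u^T)$, and extend $p^T$ and $\mu^T$ by zero after time $T$. Then $\|y^T(t)\|\le C$ on $[0,T]$, and
\begin{gather}
\mu^T(\Omega\times(t,t+1])+\|p^T(t)\|_1+\int_t^{t+1}\|p^T(r)\|\,dr\le C,\qquad t\ge1,\label{bdd}\\
\mathcal E(t,T-t)\le\frac C{1+t},\qquad 0\le t\le T/2.\label{tail}
\end{gather}
\end{proposition}

\begin{proof}
\textbf{Step 1.} The cost of the control \eqref{slater}, or of $u=0$ if $y_0=0$, is at most $Tf^0(0,0)+C$. Moreover $\|y^T(t)\|\le\|y_0\|+C\mathcal E(0,T)^{1/2}$. Hence \eqref{diss} gives $\mathcal E(0,T)\le C+C\mathcal E(0,T)^{1/2}$. It follows that $\mathcal E(0,T)\le C$ and $\|y^T(t)\|\le C$. In particular, the first term in \eqref{adj} is bounded in $L^2(\Omega)$.

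\textbf{Step 2.} By \eqref{smooth}, the contact points at times $r\ge1$ belong to $\{\psi\le Ce_1\}$, which is a compact subset of $\Omega$. On this set, $e^{r\Delta}b\ge c$ for $r\in[\frac12,2]$. Thus, by \eqref{ctl}, for $t\geq1$ and a.e. $t'\in[t-1,t-\frac12]$,
\[
c\,\mu^T(\Omega\times(t,t+1])\le\langle b,\mathcal P\mu^T(t')\rangle\le C+|u^T(t')| .
\]
Integrating in $t'$ bounds the first term of \eqref{bdd}. The other two are then bounded by \eqref{K2}.

\textbf{Step 3.} Set $F(t)=\mathcal E(t,T-t)$, which is nonincreasing. For $1\le t\le T/2-1$, apply \eqref{mono} on $(t,T-t)$ with the static solution. By \eqref{bdd} and \eqref{smooth},
\[
F(t+1)\le F(t)\le C\big(\|y^T(t)\|_\infty+\|y^T(T-t)\|_\infty\big)\le C\big(F(t-1)-F(t+1)\big)^{1/2}.
\]
So $F(t-1)\ge F(t+1)+cF(t+1)^2$. As $F\le C$, this gives $1/F(t+1)\ge1/F(t-1)+c$ whenever $F(t+1)>0$, and \eqref{tail} follows by iteration.
\end{proof}

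\begin{remark}
In \cite{TZh} the state constraint set is bounded. By Proposition~\ref{prop1}, one may intersect $\{y\le\psi\}$ with a large ball of $L^2(\Omega)$, whose boundary is never reached by the optimal states.
\end{remark}

\section{Nonresonance and the integral-turnpike property}\label{sec3}

\subsection{What is a nonresonant actuator}

For $s\in\mathbb C\setminus(-\infty,-\lambda_1]$ we set
\[
\phi_s=(s-\Delta)^{-1}\delta_{x_0}=\sum_k\frac{e_k(x_0)}{s+\lambda_k}e_k\in L^2(\Omega),\qquad G(s)=G_b(s)=\langle b,\phi_s\rangle .
\]
The function $G$ is holomorphic, $G(\bar s)=\overline{G(s)}$, and $G(0)=w(x_0)>0$. It extends the Laplace transform of $g(t)=(e^{t\Delta}b)(x_0)$. We have $0<g(t)\le Ce^{-\lambda_1t}$ for $t>0$, and we set $g(t)=0$ for $t\le 0$.

\begin{definition}
The actuator $b$ is \emph{nonresonant} if $G_b(i\omega)\ne0$ for every $\omega\in\mathbb R$.
\end{definition}

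We record two facts. First, if $\Re s\ge-\lambda_1/2$, then $|s+\lambda_k|\ge\lambda_k/2$, and so
\begin{equation}\label{phi}
\|\phi_s\|\le2\|\phi_0\|,\qquad\Big\|\frac d{ds}(s\phi_s)\Big\|\le4\|\phi_0\| .
\end{equation}
Second, for real $\omega\neq0$,
\begin{equation}\label{indep}
\Re\phi_{i\omega}\text{ and }\Im\phi_{i\omega}\text{ are linearly independent on }D.
\end{equation}
Otherwise a nonzero complex multiple $f$ of $\phi_{i\omega}$ would be real on $D$. Since $\Delta f=i\omega f$ there, $f$ would vanish on $D$, and then on $\Omega\setminus\{x_0\}$ by analyticity, which is absurd.

Our examples are built in the backward time $\tau=T-t\ge0$, from the system
\begin{equation}\label{back}
\left\{\begin{aligned}
&-\hat y_\tau-\Delta\hat y=b\hat u,\qquad \hat y(x_0,\tau)=0,\qquad \hat u=u_d-\langle b,\hat p\rangle,\\
&\hat p_\tau-\Delta\hat p=\hat y-y_d+\hat\nu(\tau)\delta_{x_0},\qquad\hat p(0)=0,
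\end{aligned}\right.
\end{equation}
understood in the mild sense, with $\hat\nu$ continuous. It is linear in $(\hat y,\hat u,\hat p,\hat\nu,y_d,u_d)$. If a real solution satisfies $\hat\nu\ge0$ and $\hat y\le\psi$, then $(\hat y,\hat u)(T-t)$ is an optimal trajectory for every $T$, with adjoint state $\hat p(T-t)$.

Each zero $s$ of $G$ provides the complex solution
\begin{equation}\label{block}
\hat y=0,\quad\hat u=u_d=0,\quad y_d=s\phi_s,\quad\hat\nu=1-e^{s\tau},\quad\hat p=(1-e^{s\tau})\phi_s ,
\end{equation}
as one checks from $\Delta\phi_s=s\phi_s-\delta_{x_0}$. Its contribution to $m$ in \eqref{m} is $1$, because $\langle w,s\phi_s\rangle=w(x_0)-G(s)$.

\begin{remark}\label{uniq}
If $(y^T,u^T)=(0,0)$, there is at most one adjoint state. Indeed, any multiplier has the form $\delta_{x_0}\otimes\nu$, with $\nu$ a measure in $\tau\in[0,T)$, and \eqref{ctl} prescribes $g*\nu$ on $(0,T)$. By Titchmarsh's theorem, the lower endpoints of supports add up under convolution \cite[Theorem 4.3.3]{Ho}. Since $g>0$ on $(0,\infty)$, this determines $\nu$.
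\end{remark}

\subsection{Nonresonance implies integral-turnpike}

\begin{definition}
The adjoint states have the \emph{integral-turnpike property} if
\[
\lim_{T\to\infty}\frac1T\int_1^T\|p^T(t)-p_s\|\,dt=0 .
\]
They have the \emph{measure-turnpike property in $L^q$} if, for every $\varepsilon>0$,
\[
\sup_{T>0}\big|\{t\in[0,T]\mid\|p^T(t)-p_s\|_q>\varepsilon\}\big|<\infty .
\]
\end{definition}

\begin{theorem}\label{thm1}
\begin{enumerate}
\item[(i)] Let $b$ be nonresonant. For all targets satisfying \eqref{m}, and for $y_0$ strictly admissible or zero,
\begin{equation}\label{conv}
\|p^T(t)-p_s\|_1+\int_t^{t+1}\|p^T(r)-p_s\|\,dr\longrightarrow0\quad\text{as }\min(t,T-t)\to\infty .
\end{equation}
Hence the adjoint states have the integral-turnpike property, and the measure-turnpike property in $L^1$.
\item[(ii)] If $b$ is resonant, there are targets satisfying \eqref{m} such that, for $y_0=0$, we have $(y^T,u^T)=(0,0)$ and $\|p^T(t)-p_s\|_1\ge c$ for all $0\le t\le T$.
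\end{enumerate}
\end{theorem}

\begin{remark}
In case (i), Markov's inequality gives, for every $\varepsilon>0$,
\begin{equation}\label{oT}
\big|\{t\in[0,T]\mid\|p^T(t)-p_s\|>\varepsilon\}\big|=o(T).
\end{equation}
The question of \cite{TZh} is whether $o(T)$ can be replaced by $O(1)$.
\end{remark}

\begin{lemma}\label{pot}
Let $\mu_k$ be nonnegative measures on $\overline\Omega\times\mathbb R$ that converge vaguely to $\mu$ and satisfy $\mu_k(\overline\Omega\times(t,t+1])\le C$ for all $t$. Then $\mathcal P\mu_k\to\mathcal P\mu$ in $L^1_{\rm loc}(\mathbb R;L^2(\Omega))$. If $\mu(\overline\Omega\times\{0\})=0$, then also $\mathcal P\mu_k(0)\to\mathcal P\mu(0)$ in $L^1(\Omega)$.
\end{lemma}

\begin{proof}
For small $h>0$, insert in $\mathcal P$ a continuous cutoff $\chi(r-t)\in[0,1]$, supported in $[h,2/h]$ and equal to $1$ on $[2h,1/h]$. The integrand becomes a continuous, compactly supported, $L^2$-valued function of $(x,r)$. So the truncated integrals converge in $L^2(\Omega)$ for every $t$, and they are uniformly bounded.

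By \eqref{K2}, the remainders are $O(h^{1/4})$ in $L^1(t,t+1;L^2(\Omega))$, uniformly in $k$. At $t=0$, their $L^1$ norm is at most $C\mu_k(\overline\Omega\times[0,2h])+Ch$, and the upper limit of this quantity is at most $C\mu(\overline\Omega\times[0,2h])+Ch$. The same bounds hold for $\mu$. It remains to let $h\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm1}}]
(i) Let $\min(t_k,T_k-t_k)\to\infty$. Restrict $\mu^{T_k}$ to times larger than $1$, and take $t_k$ as the new origin of time. By \eqref{bdd}, a subsequence of these measures converges vaguely to some $\mu$. By \eqref{tail} and \eqref{smooth}, on bounded time intervals, the states tend to $0$ uniformly and the controls tend to $0$ in $L^2$. As $\psi>0$ away from $x_0$, we get $\mu=\delta_{x_0}\otimes\nu$, where $\nu$ is uniformly bounded on unit intervals.

The first term of \eqref{adj} tends to $-(-\Delta)^{-1}y_d$ in $L^2(\Omega)$, locally uniformly in time. By Lemma~\ref{pot} we can pass to the limit in \eqref{ctl}:
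\[
\int_{\mathbb R}g(r-t)\,d\nu(r)=u_d+\langle w,y_d\rangle=m\int_{\mathbb R}g\qquad\text{for a.e. }t\in\mathbb R .
\]
For $\varphi\in C_c^\infty(\mathbb R)$, the bounded function $\varphi*(\nu-m\,dr)$ is therefore orthogonal to all translates of $g$. The Fourier transform of $g$ is $G(i\omega)$, which never vanishes. By Wiener's Tauberian theorem \cite[Chapter 9]{Ru}, these translates span a dense subspace of $L^1(\mathbb R)$. Hence $\nu=m\,dr$ and $\mathcal P\mu=m\phi_0$.

Lemma~\ref{pot} now gives \eqref{conv} along the subsequence. Since $(t_k,T_k)$ was arbitrary, \eqref{conv} holds. The two turnpike properties follow from \eqref{conv} and \eqref{bdd}.

(ii) Let $G(i\omega)=0$, so that $\omega\ne0$, and take the real part of \eqref{block} with $s=i\omega$. Then $m=1$, $\hat\nu=1-\cos\omega\tau\ge0$ and $p_s=\Re\phi_{i\omega}$. Thus $(0,0)$ is optimal, and by Remark~\ref{uniq},
\[
p^T(t)-p_s=-\Re\big(e^{i\omega(T-t)}\phi_{i\omega}\big).
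\]
The $L^1$ norm of this function is bounded from below by \eqref{indep}.
\end{proof}

\section{Generic failure of the measure-turnpike property}\label{sec4}

Resonant actuators are exceptional, so one might hope for a positive answer for all the others. Our main result rules this out. We call \emph{rate} a continuous decreasing function $\gamma:(0,\infty)\to(0,1]$ that tends to $0$ at infinity, as slowly as we wish.

\begin{theorem}\label{thm2}
Let $\gamma$ be a rate. There is a residual set $\mathcal R\subset\mathcal B$ of nonresonant actuators such that, for every $b\in\mathcal R$, there is a target $y_d\in L^2(\Omega)$, satisfying \eqref{m} with $u_d=0$, for which the following holds for every $R>0$.
\begin{enumerate}
\item[(i)] For every strictly admissible $y_0$ and every choice of adjoint states,
\[
\lim_{T\to\infty}\big|\{t\in[0,T]\mid\|p^T(t)\|>R\}\big|=+\infty .
\]
\item[(ii)] For $y_0=0$, we have $(y^T,u^T)=(0,0)$ for every $T$. The adjoint state is unique and belongs to $C([0,T];L^2(\Omega))$, and
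\[
\limsup_{T\to\infty}\frac{\big|\{t\in[0,T]\mid\|p^T(t)\|>R\}\big|}{\gamma(T)\,T}=+\infty .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), the measure-turnpike property in $L^2$ fails even if $p_s$ is replaced by an arbitrary bounded turnpike set. By (ii), the estimate \eqref{oT} cannot be improved. The target does not depend on $\psi$, and the proof applies to all its positive multiples, so a smallness assumption on $y_d$ does not help.
\end{remark}

The idea is to place pairs of zeros of $G$ just to the left of $N$ harmonics of a high frequency. Each pair produces a slow beat in the multiplier, at the price of a very small change in the target. The $N$ beats add up to a long train of Fej\'er pulses, which keep the multiplier nonnegative and make the adjoint state large.

\subsection{Placing zeros with a nonnegative actuator}

Let $\mathcal B_c$ be the set of $b\in\mathcal B$ with compact support in $D$. It is dense in $\mathcal B$, as one sees by contracting towards the center of $D$. We perturb $b$ by repeated convolutions, as in the classical construction of test functions \cite[Section 1.3]{Ho}. Let $\rho\in C^4(\mathbb R^3)$ be the probability density proportional to $(1-|x|^2)_+^5$, and set
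\[
\rho_\ell=\ell^{-3}\rho(\cdot/\ell),\qquad\kappa_{s,\ell}=(1-\Delta/s)(1-\Delta/\bar s)\rho_\ell .
\]

\begin{lemma}\label{kernel}
There is $L>0$ with the following property. If $s\ne0$, $|\Re s|\le|s|/2$ and $\ell\ge L|s|^{-1/2}$, then $\kappa_{s,\ell}$ is a probability density supported in $\{|x|\le\ell\}$. If moreover $b\in\mathcal B_c$ and $\ell<\operatorname{dist}(\operatorname{supp}b,\partial D)$, then $b'=\kappa_{s,\ell}*b$ belongs to $\mathcal B_c$, the function $(s-\Delta)^{-1}b'$ is supported in $D$, and
\begin{equation}\label{factor}
G_{b'}(\xi)=(1-\xi/s)(1-\xi/\bar s)\,G_{\rho_\ell*b}(\xi).
\end{equation}
\end{lemma}

\begin{proof}
With $a=|s|^{-1}\ell^{-2}\le L^{-2}$, we have $\ell^3\kappa_{s,\ell}(\ell\,\cdot)\ge\rho-a|\Delta\rho|+a^2\Delta^2\rho$. As $d=1-|x|^2\to0^+$, we have $\Delta d^5\sim80d^3$ and $\Delta^2d^5\sim1920d$. Since $80^2<4\cdot1920$, the inequality $(\Delta\rho)^2\le4\rho\,\Delta^2\rho$ holds in some shell $r_0\le|x|<1$. There, the lower bound is nonnegative for every $a$. On $\{|x|\le r_0\}$ it is positive if $L$ is large. Clearly $\int\kappa_{s,\ell}=1$.

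Next, $(s-\Delta)^{-1}b'=s^{-1}(1-\Delta/\bar s)(\rho_\ell*b)$ is supported in $D$. Finally, \eqref{factor} follows by integration by parts, because $\Delta\phi_\xi=\xi\phi_\xi$ in $D$.
\end{proof}

Convolutions commute. So, by convolving $b\in\mathcal B_c$ with several kernels whose radii have a small sum, we obtain all the corresponding zeros and support properties at once. Since the kernels are probability densities, the result tends to $b$ in $\mathcal B$ when this sum tends to $0$.

Given a rate $\gamma$, we fix positive numbers $\eta_N$, $N\ge1$, such that
\begin{equation}\label{eta}
\eta_1\le\min(1,\lambda_1/5),\qquad\eta_{N+1}\le\eta_N/2,\qquad\gamma(2/\eta_N)\le N^{-2}.
\end{equation}
We say that $b$ has an \emph{$N$-cluster} if $G_b$ has zeros $s_k,s_k'$, $1\le k\le N$, with
\begin{equation}\label{cluster}
|s_k-(ikN^2-\eta_N)|<\frac{\eta_N}{8N},\qquad|s_k'-(ikN^2-2\eta_N)|<\frac{\eta_N}{8N}.
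\end{equation}

\begin{proposition}\label{generic}
The set $\mathcal R$ of nonresonant actuators that have an $N$-cluster for infinitely many $N$ is residual in $\mathcal B$.
\end{proposition}

\begin{proof}
Fix $j\geq1$. By Hurwitz's theorem, the set of $b$ having an $N$-cluster for some $N\ge j$ is open. To see that it is dense, take $N$ large and convolve $b\in\mathcal B_c$ with the $2N$ kernels attached to the centers of the discs \eqref{cluster}, with radii $L(kN^2)^{-1/2}$. The sum of these radii is at most $4LN^{-1/2}$, which tends to $0$.

The set of $b$ such that $G_b$ has no zero on $i[-j,j]$ is open. Let us prove that it is dense. Given $b$, choose a real $\omega_0\ne0$ with $G_b(i\omega_0)\ne0$. Then choose $b'\in\mathcal B$ such that $G_{b'}$ vanishes at none of the finitely many zeros of $G_b$ on $i[-j,j]$, and such that
\[
H(\omega):=\Im\big(G_{b'}(i\omega)\overline{G_b(i\omega)}\big)
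\]
does not vanish at $\omega_0$. This is possible because $\mathcal B$ is convex and, by \eqref{indep}, none of these finitely many linear functionals of $b'$ vanishes identically on $\mathcal B$.

If $(1-\theta)G_b(i\omega)+\theta G_{b'}(i\omega)=0$ with $0<\theta<1$ and $|\omega|\le j$, then $H(\omega)=0$. As $H$ is real analytic and not identically zero, this leaves finitely many $\omega$. Each of them allows at most one $\theta$, since $G_b$ and $G_{b'}$ have no common zero there. So $(1-\theta)b+\theta b'$ is suitable for all small $\theta>0$. We conclude by intersecting over $j$.
\end{proof}

\subsection{The terminal layer does not depend on the initial state}

\begin{lemma}\label{layer}
Assume \eqref{m}. Let $(\hat y,\hat u,\hat p,\hat\nu)$ be a real solution of \eqref{back} on $[0,\infty)$ such that
\[
0\le\hat\nu(\tau)\le C(1+\tau),\qquad|\hat y|\le\psi/2,\qquad\lim_{\tau\to\infty}\|\hat y(\tau)\|_\infty=0,\qquad\|\hat p(\tau)\|_1\le C .
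\]
Then, for every strictly admissible $y_0$, we have $y^T(T-\cdot)\to\hat y$ and $p^T(T-\cdot)\to\hat p$ in $L^1_{\rm loc}([0,\infty);L^2(\Omega))$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Both adjoint states vanish at $t=T$. By \eqref{mono} on $(T/2,T)$, Proposition~\ref{prop1} and \eqref{smooth},
\[
\int_0^{T/2}\big(\|y^T(T-\tau)-\hat y(\tau)\|^2+|u^T(T-\tau)-\hat u(\tau)|^2\big)\,d\tau\le C\|y^T(T/2)-\hat y(T/2)\|_\infty\to0 .
\]
Applying \eqref{smooth} to the difference, we see that $y^T(T-\cdot)\to\hat y$ uniformly on bounded time intervals.

By \eqref{bdd}, every sequence of horizons tending to infinity has a subsequence along which the multipliers, written in the variable $\tau$, converge vaguely. Since $\hat y<\psi$ away from $x_0$, the limit is $\delta_{x_0}\otimes\nu$, where $\nu$ is a measure on $[0,\infty)$ that is uniformly bounded on unit intervals. Passing to the limit in \eqref{ctl} by Lemma~\ref{pot}, we get $g*\nu=g*\hat\nu$ a.e. on $(0,\infty)$. As $G(s)>0$ for $s>0$, the Laplace transforms of $\nu$ and $\hat\nu$ coincide. Hence $\nu=\hat\nu\,d\tau$, and Lemma~\ref{pot} gives the convergence of the adjoint states.
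\end{proof}

\subsection{Construction of the target}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm2}}]
Let $b$ belong to the set $\mathcal R$ of Proposition~\ref{generic}. Fix one zero $s_0$ from one of its clusters, and set $\alpha=-\Re s_0>0$. Let $\mathcal I$ be the infinite set of those $N$ for which $b$ has an $N$-cluster and $\eta_N\le2\alpha$. We use the Fej\'er kernel
\[
F_N(\xi)=1+\sum_{k=1}^Nf_k\cos k\xi\ge0,\qquad f_k=2\Big(1-\frac k{N+1}\Big),\qquad\sum_{k=1}^Nf_k=N .
\]

\textbf{Step 1. Superposition.} For $N\in\mathcal I$, with $s_k,s_k'$ as in \eqref{cluster}, set
\[
\nu_N(\tau)=\Re\sum_{k=1}^Nf_k\big(e^{s_k\tau}-e^{s_k'\tau}\big),\qquad d_N=\Re\sum_{k=1}^Nf_k\big(s_k'\phi_{s_k'}-s_k\phi_{s_k}\big).
\]
These zeros lie in the strip $-\lambda_1/2\le\Re s<0$, and $|s_k-s_k'|\le2\eta_N$. By \eqref{phi}, we get $\|d_N\|\le CN\eta_N$, and also $|\nu_N(\tau)|\le2N\eta_N\tau$. Since $\sum N\eta_N<\infty$, we can define
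\begin{gather*}
y_d=6\Re(s_0\phi_{s_0})+\sum_{N\in\mathcal I}d_N,\qquad\hat\nu(\tau)=6(1-\Re e^{s_0\tau})+\sum_{N\in\mathcal I}\nu_N(\tau),\\
\hat p(\tau)=-\int_0^\tau e^{r\Delta}y_d\,dr+\int_0^\tau K_r(\cdot,x_0)\,\hat\nu(\tau-r)\,dr .
\end{gather*}
The partial sums are real parts of linear combinations of the solutions \eqref{block}. By \eqref{K2}, the corresponding adjoint states converge in $L^2(\Omega)$, locally uniformly in $\tau$. Thus \eqref{back} holds with $\hat y=0$ and $\hat u=u_d=0$, the function $\hat p$ is continuous in $L^2(\Omega)$, and $m=6$.

\textbf{Step 2. The multiplier is nonnegative.} Set $r_N=\eta_N\tau$ and $\Theta(r)=e^{-r}-e^{-2r}$, so that $0\le\Theta(r)\le re^{-r/2}$ for $r\geq 0$. Replacing a zero by the center of its disc \eqref{cluster} changes the corresponding exponential by at most $r_Ne^{-r_N/2}/(8N)$. Therefore
\begin{align*}
\nu_N(\tau)&\ge\Theta(r_N)\big(F_N(N^2\tau)-1\big)-\tfrac14r_Ne^{-r_N/2}\\
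&\ge\Theta(r_N)F_N(N^2\tau)-\tfrac54r_Ne^{-r_N/2}.
\end{align*}
By \eqref{eta}, the intervals $(r_N/2,r_N)$, $N\in\mathcal I$, are disjoint, and they are contained in $(0,2\alpha\tau)$. Hence
\[
\sum_{N\in\mathcal I}r_Ne^{-r_N/2}\le2\int_0^{2\alpha\tau}e^{-r/2}\,dr=4(1-e^{-\alpha\tau}).
\]
Since $1-\Re e^{s_0\tau}\ge1-e^{-\alpha\tau}$, we obtain
\begin{equation}\label{pos}
\hat\nu(\tau)\ge1-e^{-\alpha\tau}+\sum_{N\in\mathcal I}\Theta(\eta_N\tau)F_N(N^2\tau)\ge0 .
\end{equation}
For $y_0=0$, it follows that $(y^T,u^T)=(0,0)$, and $p^T(t)=\hat p(T-t)$ is the only adjoint state by Remark~\ref{uniq}. Taking $t=1$ and $T=\tau+1$ in \eqref{bdd}, we also get $\|\hat p(\tau)\|_1\le C$.

\textbf{Step 3. The adjoint state is often large.} Let $N\in\mathcal I$ be large, and set $T_N=2/\eta_N$ and $h=N^{-3}$. We have $\Theta\ge1/9$ on $[1,2]$, and $F_N(\xi)\ge N\cos1\ge N/2$ for $|\xi|\le1/N$. Consider the points $\tau_l=2\pi l/N^2$, $l\in\mathbb N$, such that $[\tau_l-h,\tau_l+h]\subset[T_N/2,T_N]$. By \eqref{pos}, $\hat\nu\ge N/18$ on each of these intervals. By the semigroup property and \eqref{K3},
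\[
\Big\|\int_0^hK_r(\cdot,x_0)\,dr\Big\|^2=\int_0^h\!\!\int_0^hK_{r+r'}(x_0,x_0)\,dr\,dr'\ge c\,h^{1/2}.
\]
As $K$ and $\hat\nu$ are nonnegative, we deduce that, for $\tau\in[\tau_l,\tau_l+h]$,
\[
\|\hat p(\tau)\|\ge cNh^{1/4}-\|y_d\|/\lambda_1=cN^{1/4}-\|y_d\|/\lambda_1 .
\]
There are at least $N^2T_N/(4\pi)-2$ such points $\tau_l$. Thus, given $R$, for all large $N\in\mathcal I$,
\begin{equation}\label{big}
\big|\{\tau\in[0,T_N]\mid\|\hat p(\tau)\|>R\}\big|\ge\frac{T_N}{14N}\ge\frac N{14}\,\gamma(T_N)\,T_N ,
\end{equation}
where we used \eqref{eta}. This proves (ii).

\textbf{Step 4. Other initial states.} Since $T_N/N\to\infty$, the set $\{\tau\ge0\mid\|\hat p(\tau)\|>R\}$ has infinite measure by \eqref{big}. By Steps 1 and 2, Lemma~\ref{layer} applies. So $\|p^T(T-\cdot)\|$ converges to $\|\hat p(\cdot)\|$ in measure on every bounded interval, and (i) follows from Fatou's lemma.
\end{proof}

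\section{The optimal bound for the state and the control}\label{sec5}

Following \cite{TZh}, we set $Q_{\varepsilon,T}=\{t\in[0,T]\mid\|y^T(t)\|^2+|u^T(t)|^2>\varepsilon^2\}$. The dissipation inequality \eqref{diss} gives $|Q_{\varepsilon,T}|\le C\varepsilon^{-2}$.

\begin{theorem}\label{thm3}
\begin{enumerate}
\item[(i)] Let $b\in\mathcal B$, assume \eqref{m}, and let $y_0$ be strictly admissible. Then $|Q_{\varepsilon,T}|\le C/\varepsilon$ for all $\varepsilon,T>0$.
\item[(ii)] Let $\gamma$ be a rate. There is a dense set of $b\in\mathcal B$, which is residual if $\psi(x)\ge c|x-x_0|$, with the following property. There are $y_d\in L^2(\Omega)$, satisfying \eqref{m} with $u_d=0$, and a sequence $\varepsilon_j\to0$ such that, for every strictly admissible $y_0$,
\[
\liminf_{T\to\infty}\big|\{t\in[0,T]\mid\|y^T(t)\|>\varepsilon_j\}\big|\ge\frac{\gamma(1/\varepsilon_j)}{\varepsilon_j}.
\]
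\end{enumerate}
\end{theorem}

\begin{remark}
With $\gamma(r)=1/\log(e+r)$, (ii) excludes every estimate of the form $\|y^T(t)\|\le C(1+t)^{-\beta}+C(1+T-t)^{-\beta}$ with $\beta>1$. In particular, for these data, the exponential turnpike property fails from every strictly admissible initial state.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm3}}]
(i) We may assume that $T>2/\varepsilon$. By \eqref{tail},
\[
|Q_{\varepsilon,T}|\le2/\varepsilon+\varepsilon^{-2}\mathcal E(1/\varepsilon,T-1/\varepsilon)\le C/\varepsilon .
\]

(ii) \textbf{Step 1. Choice of the actuator.} We now use zeros just to the right of the imaginary axis. Let $\mathcal O_j$ be the set of $b$ such that $G=G_b$ has a zero $\sigma=\eta+i\omega$ with
\begin{equation}\label{right}
\omega>j,\qquad0<\eta<\min(1/j,\lambda_1/2),\qquad\frac{|G(-\sigma)G'(\sigma)|}{|\sigma|}>3^j\eta\,\gamma(1/\eta).
\end{equation}
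This set is open. To see that it is dense, take $b\in\mathcal B_c$, a small $\ell$, and $\omega>\max(j,L^2/\ell^2)$ such that $G_{\rho_\ell*b}(i\omega)\ne0$. For the actuator $\kappa_{\sigma,\ell}*b$, formula \eqref{factor} gives
\[
\lim_{\eta\to0^+}\frac{|G(-\sigma)G'(\sigma)|}{\eta\,|\sigma|}=\frac{8\,|G_{\rho_\ell*b}(i\omega)|^2}{\omega^3}>0,
\]
so that \eqref{right} holds for small $\eta$.

We need an actuator with a zero $s_0$ such that $\Re s_0<0$, and with distinct zeros $\sigma_j$ satisfying \eqref{right} (equality being allowed in the last condition), such that
\begin{equation}\label{zpsi}
z_j:=(\sigma_j-\Delta)^{-1}b\quad\text{satisfies}\quad|z_j|\le C\psi,\ \text{ uniformly in }j.
\end{equation}
Note that $z_j(x_0)=G(\sigma_j)=0$. Moreover $\Delta^2z_j=(\sigma_j-\Delta)^{-1}\Delta^2b$, so the $z_j$ are bounded in $H^4(\Omega)\subset C^1(\overline\Omega)$. If $\psi(x)\ge c|x-x_0|$, then \eqref{zpsi} is automatic, and every $b$ in the residual set $\mathcal R\cap\bigcap_j\mathcal O_j$ is suitable.

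For a general $\psi$, start from any element of $\mathcal B_c$. Convolve it with $\kappa_{s_0,\ell_0}$, where $s_0=-1+i\omega_0$ with $\omega_0$ large, and then successively with kernels $\kappa_{\sigma_j,\ell_j}$ as above. Each step keeps the earlier zeros. If the radii decrease fast enough, each step also keeps the earlier inequalities \eqref{right}, and the sequence converges in $\mathcal B$ to a limit as close as we wish to its starting point. For this limit, every $z_j$ is supported in $\overline D$ by Lemma~\ref{kernel}. Since $\psi\ge c$ on $\overline D$, \eqref{zpsi} holds.

\textbf{Step 2. A slowly decaying terminal layer.} For a small $\theta>0$, set
\begin{gather*}
c_j=i\theta\,2^{-j}\frac{|G(-\sigma_j)|}{|\sigma_j|},\qquad a_j=-c_j\frac{1+\langle b,(-\sigma_j-\Delta)^{-1}z_j\rangle}{G(-\sigma_j)},\\
q_j=c_j(-\sigma_j-\Delta)^{-1}z_j+a_j\phi_{-\sigma_j}.
\end{gather*}
Then $(-\sigma_j-\Delta)q_j=c_jz_j+a_j\delta_{x_0}$ and $\langle b,q_j\rangle=-c_j$. It follows that
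\begin{gather*}
\hat y=c_je^{-\sigma_j\tau}z_j,\quad\hat u=c_je^{-\sigma_j\tau},\quad\hat p=(e^{-\sigma_j\tau}-1)q_j,\quad\hat\nu=a_j(e^{-\sigma_j\tau}-1),\\
y_d=c_jz_j+\sigma_jq_j,\qquad u_d=c_j
\end{gather*}
solve \eqref{back}, with contribution $-a_j$ to $m$. By \eqref{phi}, and since $0<\Re\sigma_j<\lambda_1/2$,
\[
|c_j|+|a_j|+\|q_j\|\le C\theta\,2^{-j}/|\sigma_j| .
\]
We can therefore sum these solutions over $j$, add the solution \eqref{block} with $s=s_0$, and take real parts. The result has $u_d=0$, because the $c_j$ are imaginary. For small $\theta$, it satisfies $m\ge1-C\theta>0$, $|\hat y|\le C\theta\psi\le\psi/2$, and
\[
\hat\nu(\tau)\ge1-e^{\tau\Re s_0}-C\theta\min(1,\tau)\ge0 .
\]
Moreover $\hat\nu$ and $\|\hat p\|$ are bounded, and $\|\hat y(\tau)\|_\infty\to0$ by dominated convergence. So Lemma~\ref{layer} applies.

\textbf{Step 3. Lower bound.} If $\sigma$ and $\sigma'$ are zeros of $G$, the resolvent identity shows that $\langle\phi_\sigma,(\sigma'-\Delta)^{-1}b\rangle$ equals $0$ for $\sigma\ne\sigma'$, and $-G'(\sigma)$ for $\sigma=\sigma'$. Hence
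\[
\langle\phi_{\sigma_j},\hat y(\tau)\rangle=-\tfrac12c_jG'(\sigma_j)e^{-\sigma_j\tau}.
\]
Set $t_j=1/\Re\sigma_j$ and $\varepsilon_j=\gamma(t_j)/t_j$. By \eqref{phi} and \eqref{right}, $\|\hat y(\tau)\|\ge c\theta(3/2)^j\varepsilon_j$ for $0\le\tau\le t_j$. After discarding finitely many $j$, this is larger than $\varepsilon_j$. By Lemma~\ref{layer}, the lower limit in the statement is at least $t_j=\gamma(t_j)/\varepsilon_j$. Finally $\gamma(t_j)\ge\gamma(1/\varepsilon_j)$, because $t_j\le1/\varepsilon_j$.
\end{proof}

\section{Conclusions and further comments}\label{sec6}

For the problems considered here, the two properties studied in \cite{TZh} separate at the level of the adjoint state:
\begin{quote}
nonresonance $\Rightarrow$ integral-turnpike $\not\Rightarrow$ measure-turnpike in $L^2$.
\end{quote}
For the optimal pair, the measure-turnpike bound improves to $O(\varepsilon^{-1})$, and no further. We end with three limitations of our results.

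\paragraph{Generic targets.}
In Theorem~\ref{thm2} the actuator is generic, but the target is constructed from it. For other targets the optimal state may leave the obstacle in the terminal layer, and we do not know whether the failure persists for a generic pair $(b,y_d)$. Nor do we know whether the lower bound of Theorem~\ref{thm2}(ii) holds from strictly admissible initial states.

\paragraph{The role of the dimension.}
With $N$ harmonics of a frequency $\omega$, the density argument of Proposition~\ref{generic} needs $N/\omega\to0$. In dimension $n$, our lower bound for the peaks of the adjoint state becomes $N^{n/4}\omega^{n/4-1}$, which can then be large only if $n>2$. The case of nonresonant actuators in dimensions one and two remains open.

\paragraph{Distributed controls.}
Our construction relies on the control being scalar. For a control $\chi_Du(x,t)$, as in \cite[Section 4.1]{TZh}, a zero would be a number $s$ such that $\phi_s=0$ on $D$, and unique continuation excludes this. Whether the adjoint state has the measure-turnpike property in $L^2$ in that case, with the contact point outside $\overline D$, is an open question.

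\begin{thebibliography}{99}

\bibitem{Ca} E. Casas, Pontryagin's principle for state-constrained boundary control problems of semilinear parabolic equations, SIAM J. Control Optim. 35 (1997), 1297--1327.

\bibitem{Da} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{EKPZ} C. Esteve, H. Kouhkouh, D. Pighin, E. Zuazua, The turnpike property and the long-time behavior of the Hamilton--Jacobi--Bellman equation for finite-dimensional LQ control problems, arXiv:2006.10430.

\bibitem{FGHS} T. Faulwasser, L. Gr\"une, J.-P. Humaloja, M. Schaller, The interval turnpike property for adjoints, arXiv:2005.12120.

\bibitem{FMPSW} T. Faulwasser, B. Maschke, F. Philipp, M. Schaller, K. Worthmann, Optimal control of port-Hamiltonian descriptor systems with minimal energy supply, arXiv:2106.06571.

\bibitem{Ho} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

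\bibitem{LG} Z. Li, R. Guglielmi, Strict dissipativity and turnpike for LQ optimal control problems with possibly boundary reference, arXiv:2308.14609.

\bibitem{Lu} D. G. Luenberger, \emph{Optimization by Vector Space Methods}, Wiley, 1969.

\bibitem{MR} K. Morris, R. Rebarber, Zeros of SISO infinite-dimensional systems, Proceedings of MTNS, Notre Dame, 2002.

\bibitem{PZ} A. Porretta, E. Zuazua, Long time versus steady state optimal control, SIAM J. Control Optim. 51 (2013), 4242--4273.

\bibitem{RS} T. Reis, T. Selig, Zero dynamics and root locus for a boundary controlled heat equation, Math. Control Signals Systems 27 (2015).

\bibitem{Ro} R. T. Rockafellar, Saddle points of Hamiltonian systems in convex problems of Lagrange, J. Optim. Theory Appl. 12 (1973), 367--390.

\bibitem{Ru} W. Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.

\bibitem{TZh} E. Tr\'elat, C. Zhang, Integral and measure-turnpike properties for infinite-dimensional optimal control systems, Math. Control Signals Systems 30 (2018); arXiv:1705.02762.

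\bibitem{TZZ} E. Tr\'elat, C. Zhang, E. Zuazua, Steady-state and periodic exponential turnpike property for optimal control problems in Hilbert spaces, SIAM J. Control Optim. 56 (2018), 1222--1252.

\bibitem{TZ} E. Tr\'elat, E. Zuazua, The turnpike property in finite-dimensional nonlinear optimal control, J. Differential Equations 258 (2015), 81--114.

\bibitem{survey} E. Tr\'elat, E. Zuazua, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.

\bibitem{ZT} A. Zuyev, E. Tr\'elat, Polynomial turnpike property for a class of infinite-dimensional oscillating systems, arXiv:2603.02067.

\end{thebibliography}

\end{document}
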